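# Hessian-Aided Variance Reduction Needs Its Own Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

Hessian-aided methods such as SHARP find an $\epsilon$-approximate first-order stationary point with $O(\epsilon^{-3})$ samples. They avoid assuming a Lipschitz Hessian by evaluating the Hessian at a random point between consecutive iterates. We ask whether this randomization can be removed, given that the samples are already random, and show that it cannot. Without a Lipschitz Hessian, every deterministic algorithm needs $\Omega(\epsilon^{-4})$ stochastic gradient queries, even if it receives exact Hessians. With an $L_2$-Lipschitz Hessian and martingale noise, a deterministic algorithm can attain $O(\epsilon^{-3})$ if and only if $L_2=O(1/\epsilon)$, and the term $\sqrt{L_2}\,\epsilon^{-5/2}$ in known upper bounds is tight for deterministic algorithms over a wide range. In the same model, we determine how much randomness is needed when $L_2\ge\epsilon^{-5}$: the complexity falls from $\Theta(\epsilon^{-4})$ to $O(\epsilon^{-3})$ at $\Theta(\epsilon^{-2}\log L_2)$ random bits.

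## 1 Introduction

Policy gradient methods optimize a parameterized policy from sampled trajectories, and their cost is governed by the variance of the gradient estimates. Stochastic gradient ascent uses $O(\epsilon^{-4})$ samples to find an $\epsilon$-approximate first-order stationary point ($\epsilon$-FOSP) of the expected return $J$. Second-order information reduces this to $O(\epsilon^{-3})$. The change of the gradient over one step is an integral of the Hessian, so Hessian-vector products can carry an old estimate to the new iterate without importance weights.

This integral is estimated in one of two ways. Arjevani et al. (2020) and Tran & Cutkosky (2022) evaluate the Hessian at fixed points of the step, and control the bias through its Lipschitz constant $L_2$. HAPG (Shen et al., 2019) and SHARP (Salehkaleybar et al., 2022) evaluate it at a uniformly random point. This removes the bias, and with it the assumption on $L_2$.

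Is one of these two ingredients necessary? There are reasons to expect that neither is. On high-dimensional objectives with Lipschitz gradients, internal randomness does not improve the optimal rate when all derivatives are exact (Carmon et al., 2020), or when only stochastic gradients are available (Arjevani et al., 2023). Moreover, a deterministic algorithm could try to extract random numbers from the noise in its own samples.

We show that randomness does matter when noisy gradients are combined with Hessians. With the other problem parameters held constant, our results are the following.

- **No assumption on $L_2$.** Every algorithm that uses finitely many random bits needs $\Omega(\epsilon^{-4})$ queries. This holds with independent gradient noise and exact Hessians.
- **Deterministic algorithms.** Under martingale noise, their complexity is $\Theta(\sqrt{L_2}\,\epsilon^{-5/2})$ for $\epsilon^{-1}\le L_2\le\epsilon^{-2}$, and $\Theta(\epsilon^{-4})$ for $L_2\ge\epsilon^{-4}$. If the Hessian noise is small, randomization gives a polynomial speedup even for $L_2=1$.
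- **The number of random bits.** Under martingale noise and for $L_2\ge\epsilon^{-5}$, a variant of SHARP attains $O(\epsilon^{-3})$ with $O(\epsilon^{-2}\log L_2)$ bits. With a small constant fraction of that many bits, no algorithm improves on $\epsilon^{-4}$.
- **A policy optimization example.** If SHARP's random interpolation is replaced by any fixed sequence, it fails to converge on some two-action bandit.

Section 2 describes the model. Section 3 states the upper and lower bounds, and Section 4 compares them with earlier work. Section 5 gives the bandit example, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notations and problem definition

Norms are Euclidean for vectors and operator norms for matrices and tensors. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

The goal is to find $\hat\theta$ with $\mathbb E\|\nabla J(\hat\theta)\|\le\epsilon$, where $J:\mathbb R^d\to\mathbb R$ is to be maximized. A query at $\theta$ returns a pair $(g,B)$ that estimates
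$$\mathcal DJ(\theta):=(\nabla J(\theta),\nabla^2J(\theta)).$$
In reinforcement learning, this pair is computed from one trajectory $\tau\sim\pi_\theta$ as
$$g=\nabla\Phi,\qquad B=\nabla\Phi\,\nabla\log p(\tau|\pi_\theta)^\top+\nabla^2\Phi,\tag{1}$$
where $\Phi=\sum_h\Psi_h\log\pi_\theta(a_h|s_h)$ and $\Psi_h$ is the discounted reward collected from step $h$ onward.

An *algorithm with $r$ random bits and $N$ queries* draws a uniform seed in $\{0,1\}^r$. Each query is an arbitrary measurable function of the seed and the earlier responses. The algorithm knows $d$ and the problem parameters, but $r$ and $N$ do not depend on $d$. We call the algorithm *deterministic* if $r=0$, and write $r=\infty$ for unrestricted randomness.

The output is one of the queried points. Randomness used only to select this point is not counted.

### 2.2 Hessian-aided gradient estimation

For a step $s_t=\theta_t-\theta_{t-1}$,
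$$\nabla J(\theta_t)-\nabla J(\theta_{t-1})=\int_0^1\nabla^2J(\theta_{t-1}+bs_t)\,s_t\,db.\tag{2}$$
SHARP draws $b_t\sim U(0,1)$, obtains $B_t$ at $\theta_{t-1}+b_ts_t$ and $g_t$ at $\theta_t$, and sets
$$v_t=(1-\alpha_t)(v_{t-1}+B_ts_t)+\alpha_tg_t,\qquad \theta_{t+1}=\theta_t+\eta_t\frac{v_t}{\|v_t\|}.\tag{3}$$
It starts from $v_0=g_0$ with a step of length $\eta_0$, and uses $\eta_t=\eta_0t^{-2/3}$ and $\alpha_t=\alpha_0t^{-2/3}$ for $t\ge1$. The variables $b_t$ are the only randomness that (3) adds to that of the oracle.

## 3 The Role of Random Interpolation

Algorithm 1 is a mini-batch form of SHARP with constant parameters. Its randomness is controlled by a grid size $P$:

- For $P=1$, every interpolation coefficient equals $1$.
- For $P=\infty$, the coefficients are independent and uniform on $[0,1]$.
- For a power of two $P\ge\max\{2,m\}$, identify $\{1/P,2/P,\dots,1\}$ with the field of order $P$, and evaluate a fresh random affine map at $m$ distinct elements. This gives $m$ pairwise independent uniform coefficients from $2\log_2P$ bits (Chor & Goldreich, 1989).

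**Algorithm 1: SHARP with limited randomness**

**Input:** $\eta,\alpha,m,P,T$.

1. Set $\theta_0=0$. Let $v_0$ be the mean of $\lceil m/\alpha\rceil$ gradient estimates at $\theta_0$.
2. For $t=1,\dots,T-1$:
   - Set $s_t=\eta v_{t-1}/\|v_{t-1}\|$, with $0/0=0$, and $\theta_t=\theta_{t-1}+s_t$.
   - Draw coefficients $b_{t,1},\dots,b_{t,m}$ as above.
   - Let $\bar B_t$ be the mean of the Hessian estimates at the points $\theta_{t-1}+b_{t,j}s_t$.
   - Let $\bar g_t$ be the mean of $m$ gradient estimates at $\theta_t$.
   - Set $v_t=(1-\alpha)(v_{t-1}+\bar B_ts_t)+\alpha\bar g_t$.
3. Return a uniformly chosen iterate.

### 3.1 Convergence Analysis

**Assumption 1 (Objective).** $J$ is twice continuously differentiable, $\sup J-J(0)\le\Delta$, $\|\nabla^2J\|\le L_1$, and $\nabla^2J$ is $L_2$-Lipschitz. The value $L_2=\infty$ means that the last condition is dropped.

**Assumption 2 (Martingale noise).** The oracle sees the queries and its own coins, but not the seed. Conditionally on the past and on the current query $\theta$,
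$$\mathbb E(g,B)=\mathcal DJ(\theta),\qquad \mathbb E\|g-\nabla J(\theta)\|^2\le\sigma_g^2,\qquad \mathbb E\|B-\nabla^2J(\theta)\|^2\le\sigma_B^2.$$

An oracle is *memoryless* if the conditional law of its response depends only on $\theta$. Let $N_r$ be the least number of queries with which an algorithm with $r$ bits finds an $\epsilon$-FOSP on every instance satisfying Assumptions 1 and 2. The proofs of all theorems are in the appendix.

**Theorem 1.** Let $\epsilon\le\sigma_g$ and $N_*=\sigma_g^2\epsilon^{-2}+\Delta L_1\epsilon^{-2}+\Delta\sigma_g\sigma_B\epsilon^{-3}$. With suitable parameters, Algorithm 1 gives the following bounds.

(a) $N_0=O\big(N_*+\Delta\sigma_g\sqrt{L_2}\,\epsilon^{-5/2}\big)$, and also $N_0=O\big(\sigma_g^2\epsilon^{-2}+\Delta L_1\sigma_g^2\epsilon^{-4}\big)$.

(b) $N_\infty=O\big(N_*+\min\{\Delta\sigma_gL_1\epsilon^{-3},\ \Delta\sqrt{\sigma_gL_2}\,\epsilon^{-2}\}\big)$.

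(c) If $\sigma_B\le L_1$ and $L_2<\infty$, then $N_r=O(\sigma_g^2\epsilon^{-2}+\Delta\sigma_gL_1\epsilon^{-3})$ for some
$$r=O\left(\frac{\Delta L_1}{\epsilon^2}\log\Big(2+\frac{\sigma_g}{\epsilon}+\frac{L_2\sigma_g}{L_1^2}\Big)\right).$$

The rates in (a) and the $\epsilon^{-3}$ rate in (b) are known, and the proof is the usual analysis of normalized momentum. We include it so that the upper and lower bounds refer to one model.

### 3.2 Lower Bounds

The first lower bound concerns $L_2=\infty$, the case that random interpolation is designed to handle.

**Theorem 2.** Let $\epsilon\le c\sigma_g$ and $\epsilon^2\le c\Delta L_1$. Consider any algorithm with $r<\infty$ bits and
$$N\le c\,\Delta L_1\sigma_g^2\,\epsilon^{-4}$$
queries. There are a $C^\infty$ objective satisfying Assumption 1 with $L_2=\infty$, and a memoryless oracle satisfying Assumption 2 with $\sigma_B=0$, such that with probability at least $3/4$ every query has $\|\nabla J\|\ge2\epsilon$.

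The instance in Theorem 2 has exponentially large dimension and third derivatives. The next theorem covers every value of $L_2$ and works in polynomial dimension.

**Theorem 3.** Let $\sigma_B>0$ and $Q\ge2$, and define
$$\ell_Q=\max\left\{\frac{\epsilon}{L_1},\ \frac{\epsilon}{\sigma_B},\ \Big(\frac{Q\sigma_g^2}{L_2\epsilon}\Big)^{1/2},\ \Big(\frac{Q\sigma_g^3}{L_1L_2\sigma_B}\Big)^{1/4}\right\}.$$
Suppose that $\epsilon\le c\sigma_g$ and $\epsilon\ell_Q\le c\Delta$. Consider any algorithm with
$$r\le\frac{c\,\Delta}{\epsilon\ell_Q}\log_2Q\quad\text{bits}\qquad\text{and}\qquad N\le\frac{c\,\Delta\sigma_g^2}{\epsilon^3\ell_Q}\quad\text{queries}.$$
There is an instance satisfying Assumptions 1 and 2 on which, with probability at least $3/4$, every query has $\|\nabla J\|\ge2\epsilon$. Its dimension is polynomial in $\sigma_g/\epsilon$, $\Delta/(\epsilon\ell_Q)$ and $Q$.

**Corollary 1.** Let $\Delta=L_1=\sigma_g=1$, and let $\epsilon$ be sufficiently small.

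(a) If $\sigma_B=1$ and $L_2\ge1$, then
$$N_0=\Omega\big(\min\{L_2^{1/2}\epsilon^{-5/2},\ L_2^{1/4}\epsilon^{-3},\ \epsilon^{-4}\}\big).$$
Hence $N_0=\Theta(\sqrt{L_2}\,\epsilon^{-5/2})$ for $\epsilon^{-1}\le L_2\le\epsilon^{-2}$, and $N_0=\Theta(\epsilon^{-4})$ for $L_2\ge\epsilon^{-4}$. Moreover, $N_0=O(\epsilon^{-3})$ if and only if $L_2=O(1/\epsilon)$.

(b) If $\sigma_B=1$ and $\epsilon^{-5}\le L_2<\infty$, then
$$N_r=\begin{cases}\Theta(\epsilon^{-4})&\text{if }r\le c\,\epsilon^{-2}\log L_2,\\ O(\epsilon^{-3})&\text{if }r\ge C\,\epsilon^{-2}\log L_2.\end{cases}$$

(c) If $\sigma_B=\epsilon$ and $L_2=1$, then $N_0=\Theta(\epsilon^{-5/2})$, whereas $N_\infty=O(\epsilon^{-2})$.

For (a) and (c), take $Q=2$ in Theorem 3. For (b), take $Q=L_2\epsilon^4\ge L_2^{1/5}$, which gives $\ell_Q=\epsilon$. The upper bounds come from Theorem 1.

**Remark 1.** The hard objective is a chain in which moving along one direction turns on the gradient in the next, hidden direction. Noise conceals this gradient, but by (2) the Hessian must reveal it somewhere along the move. We make the revealing entry vanish at the places where the algorithm looks.

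Those places depend on the earlier noise, so there are exponentially many of them. Flattening the objective at all of them proves Theorem 2. For Theorem 3, the oracle slightly tilts each newly reported direction by a vector that encodes the history. An algorithm that follows the direction carries this label in its queries, and the objective uses the label to decide where to be flat. The algorithm can still pass a link cheaply by looking somewhere unexpected, but each such pass exposes $\log_2Q$ bits of its seed.

**Remark 2.** In both theorems the objective is fixed before the run. The oracle of Theorem 3 has memory, as Assumption 2 permits. When $r=0$, it only needs to remember its own coins, so its noise is driven by a Markov chain that the algorithm does not influence.

## 4 Related Work

Shen et al. (2019) used random interpolation in a policy gradient method with checkpoints. Salehkaleybar et al. (2022) combined it with normalized momentum. Their Remark 1 contrasts it with the endpoint rule of Tran & Cutkosky (2022), and is the starting point of this paper. More recently, Chayti & Fakhouri (2026) randomized the step length instead. Chayti & Jaggi (2026) randomized whether an endpoint correction is computed, and their guarantee retains a Taylor bias term.

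The closest lower bound is that of Arjevani et al. (2020), who proved that $\Omega(\epsilon^{-3})$ queries are needed with stochastic derivatives of any fixed order. Their upper bound contains the additional term $\Delta\sigma_g\sqrt{L_2}\,\epsilon^{-5/2}$. Theorem 3 shows that this term is unavoidable for deterministic algorithms under martingale noise whenever the third entry of $\ell_2$ dominates. Paczolay et al. (2024) gave black-box lower bounds for first-order policy optimization. To our knowledge, no earlier lower bound for stochastic second-order oracles separates deterministic from randomized algorithms.

| Result | Internal randomness | Queries |
|---|---|---|
| Stochastic gradient ascent | None | $O(\epsilon^{-4})$ |
| Endpoint rule, Theorem 1(a) | None | $O(\epsilon^{-3}+\sqrt{L_2}\,\epsilon^{-5/2})$ |
| HAPG, SHARP | $O(\epsilon^{-3})$ real numbers | $O(\epsilon^{-3})$ |
| Arjevani et al. (2020), lower bound | Unrestricted (zero-respecting methods) | $\Omega(\epsilon^{-3})$ |
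| This paper, $L_2=\infty$, memoryless noise | Finitely many bits | $\Omega(\epsilon^{-4})$ |
| This paper, $1\le L_2\le\epsilon^{-2}$ | None | $\Omega(\sqrt{L_2}\,\epsilon^{-5/2})$ |
| This paper, $L_2\ge\epsilon^{-5}$ | $c\,\epsilon^{-2}\log L_2$ bits | $\Omega(\epsilon^{-4})$ |
| This paper, $L_2\ge\epsilon^{-5}$ | $C\epsilon^{-2}\log L_2$ bits | $O(\epsilon^{-3})$ |

*Table 1: Queries needed for an $\epsilon$-FOSP when $\Delta=L_1=\sigma_g=\sigma_B=1$.*

For noiseless oracles, randomization is known to help in nonsmooth nonconvex optimization (Jordan et al., 2023) and in one dimension (Chewi et al., 2023). Guan & So (2026) studied the hardness of deterministic second-order optimization with Lipschitz gradients. Fitting a function to an algorithm's queries is a standard device in such results. The additional difficulty here is that the queries of a deterministic algorithm are themselves random.

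Our proofs use a variant of the chain of Carmon et al. (2020), their resisting and random rotations, and the Bernoulli noise of Arjevani et al. (2023). The idea that adaptive interaction gradually exposes a seed appears in work on adaptive estimation (Hoza & Klivans, 2018) and streaming (Chakrabarti & Stoeckl, 2024). The new ingredient is a fixed smooth objective that reads the history from the query point.

## 5 A Bandit Example

Theorems 2 and 3 concern the oracle model, in which the optimality of SHARP's rate is usually stated. They do not cover learners that use further knowledge of the policy, such as importance weights. For the update (3) itself, the failure occurs in an actual MDP that satisfies the assumptions of Salehkaleybar et al. (2022).

**Proposition 1.** Fix $\eta_0>0$, $\alpha_0\in(0,1]$ and any sequence $b_t\in[0,1]$. There is an MDP with one state, two actions, horizon one and rewards $\pm1$, and a $C^\infty$ policy with one parameter, such that:

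- $|\nabla\log\pi_\theta|$ and $|\nabla^2\log\pi_\theta|$ are bounded by absolute constants;
- on every sample path, the update (3) with the estimators (1), started at $\theta_0=0$, satisfies
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}|\nabla J(\theta_t)|>0.$$

With $b_t\sim U(0,1)$ and $\alpha_0>2/3$, the expectation of this average is $O(T^{-1/3})$ on the same instance (Salehkaleybar et al., 2022, Theorem 1).

## 6 Conclusion

The random interpolation in Hessian-aided variance reduction cannot be replaced by a deterministic rule, even one that draws on the noise of the samples. Under martingale noise, the rate $\epsilon^{-3}$ is attainable deterministically exactly when $L_2=O(1/\epsilon)$. For large $L_2$, it takes $\Theta(\epsilon^{-2}\log L_2)$ random bits.

Two questions remain open. Our deterministic bounds do not match for $\epsilon^{-2}\ll L_2\ll\epsilon^{-4}$. We also do not know whether Theorem 3 holds for memoryless oracles.

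## A Proof of Theorem 1

Let $\mathbb E_t$ denote expectation given everything before the draws of iteration $t$. Define
$$U_t=\bar g_t-\nabla J(\theta_t),\qquad W_t=\bar B_ts_t-\mathbb E_t[\bar B_ts_t],\qquad \beta_t=\mathbb E_t[\bar B_ts_t]-\nabla J(\theta_t)+\nabla J(\theta_{t-1}).$$
Then $U_t$ and $W_t$ are centered, and $\mathbb E_t\|U_t\|^2\le\sigma_g^2/m$. The vector $\beta_t$ is the error of a $P$-point Riemann sum for (2). Hence $\|\beta_t\|\le L_2\eta^2/P$, where this quantity is read as zero if $P=\infty$.

Put $\Lambda=\min\{L_1,L_2\eta\}$. The vectors $\nabla^2J(\theta_{t-1}+b_{t,j}s_t)s_t$ are pairwise independent, each with variance at most $\Lambda^2\eta^2$. Given the coefficients, the oracle errors are martingale differences. Therefore
$$\mathbb E_t\|W_t\|^2\le\eta^2(\sigma_B^2+\Lambda^2)/m.$$

Write $v_t-\nabla J(\theta_t)=M_t+A_t$, where $A_0=0$ and
$$M_t=(1-\alpha)(M_{t-1}+W_t)+\alpha U_t,\qquad A_t=(1-\alpha)(A_{t-1}+\beta_t).$$
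We have $\mathbb E\|M_0\|^2\le\alpha\sigma_g^2/m$ and
$$\mathbb E\|M_t\|^2\le(1-\alpha)\mathbb E\|M_{t-1}\|^2+2\alpha^2\mathbb E\|U_t\|^2+2\mathbb E\|W_t\|^2.$$
By induction,
$$\mathbb E\|v_t-\nabla J(\theta_t)\|\le\sqrt{\frac{2\alpha\sigma_g^2}{m}+\frac{2\eta^2(\sigma_B^2+\Lambda^2)}{m\alpha}}+\frac{L_2\eta^2}{P\alpha}.\tag{4}$$

Smoothness gives
$$J(\theta_{t+1})-J(\theta_t)\ge\eta\|\nabla J(\theta_t)\|-2\eta\|v_t-\nabla J(\theta_t)\|-L_1\eta^2/2,$$
where $\theta_T$ is defined by one further step. Sum over $t<T=\lceil\Delta/(\eta\epsilon)\rceil$. If $\eta\le\epsilon/L_1$ and the left side of (4) is $O(\epsilon)$, the output has expected gradient norm $O(\epsilon)$. The number of queries is $O(m/\alpha+mT)$.

The following choices meet both conditions.

(a) Take $m=P=1$, $\alpha=\epsilon^2/\sigma_g^2$ and
$$\eta=\min\Big\{\frac\epsilon{L_1},\ \frac{\epsilon^2}{\sigma_g\sigma_B},\ \frac{\epsilon^{3/2}}{\sigma_g\sqrt{L_2}}\Big\}.$$
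For the second bound, take $\alpha=P=1$, $m=\lceil\sigma_g^2/\epsilon^2\rceil$ and $\eta=\epsilon/L_1$. Then $v_t=\bar g_t$ has expected error at most $\epsilon$.

(b) Take $m=1$, $P=\infty$ and $\alpha=\epsilon^2/\sigma_g^2$. Replace the last entry in the minimum above by $\max\{\epsilon^2/(\sigma_gL_1),\ \epsilon/\sqrt{\sigma_gL_2}\}$. Then $\eta\Lambda\le\epsilon^2/\sigma_g$.

(c) Take $m=\lceil\sigma_g/\epsilon\rceil$, $\alpha=1/m$ and $\eta=\epsilon/L_1$. Let $P$ be the least power of two that is at least $\max\{2,m,L_2\sigma_g/L_1^2\}$. The algorithm uses $2(T-1)\log_2P$ bits.

Replacing $\epsilon$ by $\epsilon/C$ completes the proof. ∎

## B Proof of Theorem 2

### B.1 The hard function

This construction is also used for Theorem 3. Fix nondecreasing $C^\infty$ functions $\psi$ and $\varphi$ such that:

- $\psi=0$ on $(-\infty,1]$ and $\psi=1$ on $[2,\infty)$;
- $\varphi\ge0$, $\varphi(z)=3+z$ on $[-2,2]$, and $\varphi'=0$ outside $[-3,3]$.

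Put $\zeta(z)=1-\psi(|z|)$. Let $h,\kappa\in(0,1]$ and $\mu\in(0,\mu_0]$, where $\mu_0$ is a small absolute constant. Lemmas 1 and 2 below are proved in Appendix E.

**Lemma 1.** Let $Z$ be a union of at most $\mu/h$ intervals of length $h$. There is a $C^\infty$ function $\psi_Z$, equal to $\psi$ outside $(1,2)$, such that $\psi_Z'=0$ on $Z$ and
$$|\psi_Z-\psi|\le C\mu,\qquad|\psi_Z'|\le C,\qquad|\psi_Z''|\le C/h.$$

For such a set $Z$, define
$$\Gamma_Z(x,y)=\int_{x-y/2}^{x+y/2}\big(\psi_Z(|s|)-\psi(|s|)\big)\,ds,\qquad E_Z(x,y)=y\,\psi(|x|)+\Gamma_Z(x,y).$$
The function $E_Z$ is odd in $y$, and $\partial_yE_Z(x,0)=\psi_Z(|x|)$. Hence
$$\nabla E_Z(x,0)=(0,\psi_Z(|x|)),\qquad\text{and}\qquad \nabla^2E_Z(x,0)=0\ \text{ if }|x|\in Z\text{ or }|x|\notin(1,2).\tag{5}$$

We use two kinds of *gate*. A *plain gate* has $\kappa=1$ and equals $G_k(x,y)=\zeta(y)\Gamma_{Z_k}(x,y)$.

A *labeled gate* has a further variable $u\in\mathbb R^D$. Given finitely many unit vectors $e_\nu\in\mathbb R^D$ with $|\langle e_\nu,e_{\nu'}\rangle|\le1/4$ for $\nu\ne\nu'$, it equals
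$$G_k(x,y,u)=\zeta(y/\kappa)\sum_\nu\lambda_\nu(u/\kappa)\,\Gamma_{Z_{k,\nu}}(x,y),\qquad \lambda_\nu(u)=\psi(4\|u\|)\,\psi\Big(\frac{8\langle u,e_\nu\rangle^2}{\|u\|^2}-5\Big),$$
with $\lambda_\nu(0)=0$.

On the support of $\lambda_\nu$, we have $\|u\|\ge1/4$ and $\langle u,e_\nu\rangle^2\ge\frac34\|u\|^2$. These supports are disjoint, because $\langle u,e_\nu\rangle^2+\langle u,e_{\nu'}\rangle^2\le\frac54\|u\|^2$. Moreover,
$$\lambda_\nu=1\text{ near }u\qquad\text{if }\|u-xe_\nu\|\le1/8\text{ for some }|x|\ge3/4,\tag{6}$$
since then $\|u\|\ge5/8$ and $\langle u,e_\nu\rangle^2\ge\frac{24}{25}\|u\|^2$.

Set $z_0=2$ and write $(x_k,y_k)=(z_{2k-1},z_{2k})$. *Block $k$* consists of $x_k$, $y_k$ and, for labeled gates, $u_k$. Define
$$f=\sum_{i=1}^{2K}\big[\psi(z_{i-1})\varphi(z_i)-\psi(-z_{i-1})\varphi(-z_i)\big]+\sum_{k=1}^KG_k,$$
where $G_k$ acts on block $k$.

Let $f_k$ be the sum of the first $2k-1$ bracketed terms, the gates $G_1,\dots,G_{k-1}$, and $3\psi(x_k)-3\psi(-x_k)$. It depends only on $x_k$ and the earlier blocks.

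**Lemma 2.** For either kind of gate, the following hold at every point $\omega$.

(a) $|f|$, $\|\nabla f\|$ and $|\langle\nabla f,\omega\rangle|$ are at most $CK$. Also,
$$|\partial f/\partial z_i|\le C,\qquad\|\nabla^2f\|\le C(1+\mu/\kappa),\qquad\|\nabla^3f\|\le C(h^{-1}+\kappa^{-2}).$$

(b) If $|y_K|<2$, then $\|\nabla f\|\ge1/2$.

(c) If $|z_j|<1/4$ for all $j\ge2k$, then $f=f_k+y_k\psi(|x_k|)+G_k$ near $\omega$.

### B.2 The oracle and the choice of directions

Use plain gates with $\mu=\mu_0$ and $h=\mu_0/(N2^{r+N})$. Let $d=2K+N2^{r+N}$. We will choose orthonormal vectors $X_1,Y_1,\dots,X_K,Y_K\in\mathbb R^d$, and regard $f$ as a function of $\theta$ through $x_k=\langle X_k,\theta\rangle$ and $y_k=\langle Y_k,\theta\rangle$.

Let $n\ge1$ be an integer, and let $\xi_1,\xi_2,\dots$ be independent Bernoulli$(1/n)$ coins. Put $i(\theta)=\max\{i\ge0:z_i\ne0\}$. At query $t$, the oracle returns the exact Hessian. It also returns the gradient, with component $i(\theta)+1$ (if there is one) multiplied by $n\xi_t$. This oracle is memoryless and unbiased, and its gradient variance is at most $Cn$.

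A *scenario* is a value of the seed and of $\xi_1,\dots,\xi_N$. A query belongs to *stage $k$* if exactly $k-1$ earlier coins equal $1$. We arrange that, in every scenario and for every $k\le K$,
$$\text{each query of stage }k\text{ has }z_j=0\text{ for all }j\ge2k.\tag{7}$$

Suppose that the blocks, gates and stages before $k$ have been fixed. Proceed as follows.

1. Choose $X_k$ orthogonal to the earlier directions and to all earlier queries in all scenarios. This determines $f_k$.
2. Simulate stage $k$ in every scenario. Answer each query with $\xi_t=0$ by the oracle rule applied to $f_k$, treating $z_j$ as zero for $j\ge2k$. This determines all queries of the stage, including the last.
3. Choose $Y_k$ orthogonal to all directions and queries so far.
4. Let $Z_k$ cover the values $|x_k|$ of the stage's queries. At most $N2^{r+N}=\mu/h$ intervals are needed.

The dimension suffices for these choices, and the later choices ensure (7). By Lemma 2(c), $f=f_k+E_{Z_k}(x_k,y_k)$ near each query of stage $k$. By (5), at that query,
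$$\nabla^2f=\nabla^2f_k,\qquad\nabla f=\nabla f_k+\psi_{Z_k}(|x_k|)\,Y_k.$$
The last term vanishes if $x_k=0$, and the oracle deletes it if $x_k\ne0$ and $\xi_t=0$. Thus the simulated responses are the true ones. The response with $\xi_t=1$ depends only on the blocks and gates up to $k$, so the induction continues.

If $N\le nK/4$, Markov's inequality shows that fewer than $K$ coins equal $1$ with probability at least $3/4$. On that event, every query has $y_K=0$, and hence $\|\nabla f\|\ge1/2$.

Finally, let $J(\theta)=4\epsilon\ell f(\theta/\ell)$ with $\ell=C\epsilon/L_1$, and rescale queries and responses accordingly. By Lemma 2(a), Assumptions 1 and 2 hold with $K=\lfloor c\Delta L_1/\epsilon^2\rfloor$ and $n=\lfloor c\sigma_g^2/\epsilon^2\rfloor$. ∎

## C Proof of Theorem 3

We first work in normalized units. Fix integers $n,K\ge1$, parameters $\kappa,\mu$ as in Appendix B.1, and an algorithm with
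$$r\le\tfrac12K\log_2Q,\qquad N\le nK/11.\tag{8}$$
Extend the algorithm to $nK$ queries by repeating the query $0$. A *scenario* is now a value of the seed and of $nK$ independent Bernoulli$(1/n)$ coins $\xi_t$.

We use the following standard form of concentration on the sphere. If $\Pi$ projects onto a uniformly random $j$-dimensional subspace of $\mathbb R^m$, and $e$ is a fixed unit vector, then
$$\Pr\big[\|\Pi e\|>\sqrt{j/m}+s\big]\le2\exp(-cms^2).\tag{9}$$
In particular, for $D=\lceil C(r+nK)\rceil$ there are $2^{r+nK}$ unit vectors $e_\nu\in\mathbb R^D$ whose pairwise inner products are at most $1/4$ in absolute value. Set
$$h=\lceil nQ/\mu\rceil^{-1},\qquad\delta=\kappa h/16,\qquad R=C_1K/\kappa,\qquad d=\lceil C_1(R/\delta)^2D\rceil,$$
where $C_1$ is a large absolute constant.

### C.1 The objective

Use labeled gates. Embed the blocks in mutually orthogonal subspaces $\mathcal V_k\subset\mathbb R^d$, with orthonormal frames $(X_k,Y_k,U_k)$, so that
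$$x_k=\langle X_k,\theta\rangle,\qquad y_k=\langle Y_k,\theta\rangle,\qquad u_k=U_k^\top\theta.$$
With $\chi(\theta)=\zeta(\|\theta\|/R)$, define
$$F=\chi f-\tfrac14\sqrt{1+\|\theta\|^2}.$$
For $j\le3$, the $j$th derivative of $\chi$ has norm at most $CR^{-j}$. Lemma 2(a) therefore gives
$$\sup F-F(0)\le CK,\qquad\|\nabla^2F\|\le C(1+\mu/\kappa),\qquad\|\nabla^3F\|\le C(nQ/\mu+\kappa^{-2}).\tag{10}$$

We also have
$$\|\nabla F(\theta)\|\ge1/5\qquad\text{if }\|\theta\|\ge R\text{ or }|y_K|<2.\tag{11}$$
Indeed, for $\|\theta\|\ge R$, Lemma 2(a) bounds the radial derivative above by $CK/R-R/(4\sqrt{1+R^2})\le-1/5$. For $\|\theta\|<R$ and $|y_K|<2$, Lemma 2(b) gives $\|\nabla F\|\ge1/2-1/4$.

### C.2 The oracle

The run is divided into $K$ stages. A *history* is the list of queries and coins so far, and it determines the responses so far. Each history that occurs at the start of stage $k$ in some scenario receives its own label $\nu$. Let $S_\nu$ be the set of seeds that reproduce its queries when given its responses.

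For stage $k$ with label $\nu$, define
$$w_\nu=X_k+\kappa U_ke_\nu,\qquad\hat x=\frac{\langle w_\nu,\theta\rangle}{1+\kappa^2},\qquad F_{k,\nu}=\chi\hat f_k-\tfrac14\sqrt{1+\|\theta\|^2},$$
where $\hat f_k$ is $f_k$ with $x_k$ replaced by $\hat x$. The surrogate $F_{k,\nu}$ depends on the frame of block $k$ only through $w_\nu$. It does not depend on gate $k$ or on later blocks.

Call a query *informative* if $\|\theta\|<2R$ and $|x_k|\in[1,2)\setminus Z_{k,\nu}$. The oracle answers an informative query with $\mathcal DF(\theta)$. It answers any other query with
$$\mathcal DF_{k,\nu}(\theta)+n\xi_t\big(\mathcal DF(\theta)-\mathcal DF_{k,\nu}(\theta)\big).\tag{12}$$
The stage ends after an informative query, a query with $\xi_t=1$, or its $n$th query, whichever comes first.

After stage $K$, the oracle answers exactly. It also answers exactly if the history and the current query arise together in no scenario. Every response is conditionally unbiased.

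### C.3 Choosing the frames and gates

We will ensure that every query of stage $k$ with label $\nu$ and $\|\theta\|<2R$ satisfies
$$\|\Pi_{\mathcal V_k\cap w_\nu^\perp}\theta\|\le\delta,\qquad\|\Pi_{\mathcal V_j}\theta\|\le\delta\quad\text{for all }j>k.\tag{13}$$
Under (13), Lemma 2(c) expresses $\mathcal DF(\theta)$ through the blocks and gates up to $k$. For $\|\theta\|\ge2R$, it involves no block at all. We may therefore construct stage $k$ using these expressions, provided that the later frames are chosen to respect (13).

Suppose that the blocks, gates and stages before $k$ are fixed. The labels of stage $k$ and the sets $S_\nu$ are then fixed too. For a seed in $S_\nu$, its *planned queries* are the next $n$ queries it would make after history $\nu$ if every response were $\mathcal DF_{k,\nu}$. The actual queries of the stage are an initial segment of the planned ones.

*The frame.* Draw the frame of block $k$ uniformly in the orthogonal complement $\mathcal H$ of the earlier blocks. Note that $\dim\mathcal H-1\ge d/2$.

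Queries of earlier stages are independent of this frame. Given $w_\nu$, the planned queries with label $\nu$ are fixed, while $\mathcal V_k\cap w_\nu^\perp$ is a uniformly random $(D+1)$-dimensional subspace of $\mathcal H\cap w_\nu^\perp$.

There are at most $nK2^{r+nK}$ earlier or planned queries. For each one of norm less than $2R$, (9) and the choice of $d$ bound the probability that the relevant projection exceeds $\delta$ by $2\exp(-cC_1D)$. By a union bound, some frame makes all these projections at most $\delta$. Fix such a frame. This secures the first part of (13) for stage $k$, and the case $j=k$ of the second part for earlier stages.

*The gate.* Partition $[1,2)$ into half-open cells of length $h$. Call a cell *heavy for $\nu$* if at least $|S_\nu|/Q$ seeds of $S_\nu$ have a planned query with $|x_k|$ in that cell. Each seed plans $n$ queries, so there are at most $nQ\le\mu/h$ heavy cells. Let $Z_{k,\nu}$ be their union.

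This determines stage $k$ in every scenario and completes the induction. The resulting function $F$ does not depend on the realized seed or coins.

### C.4 The variance

We claim that every non-informative query that occurs in stage $k$ with label $\nu$ satisfies
$$\|\nabla F-\nabla F_{k,\nu}\|\le C,\qquad\|\nabla^2F-\nabla^2F_{k,\nu}\|\le C\kappa.\tag{14}$$
Both differences vanish if $\|\theta\|\ge2R$, so assume $\|\theta\|<2R$. The projection of $\theta$ onto $w_\nu$ is $\hat xw_\nu$. By (13),
$$|x_k-\hat x|\le\delta,\qquad|y_k|\le\delta,\qquad\|u_k/\kappa-x_ke_\nu\|\le2\delta/\kappa\le1/8.$$

In particular, $\zeta(y_k/\kappa)=1$ near $\theta$. If $|x_k|\ge3/4$, then (6) gives $G_k=\Gamma_{Z_{k,\nu}}$ near $\theta$. If $|x_k|<3/4$, the same identity holds because every $\Gamma_Z$ vanishes there. By Lemma 2(c), near $\theta$,
$$F-F_{k,\nu}=\chi\,\Xi,\qquad\Xi=(f_k-\hat f_k)+E_{Z_{k,\nu}}(x_k,y_k).$$

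The first part of $\Xi$ equals $A(z_{2k-2},x_k)-A(z_{2k-2},\hat x)$, where
$$A(z,x)=\psi(z)\varphi(x)-\psi(-z)\varphi(-x)+3\psi(x)-3\psi(-x).$$
The function $A$ and its first three derivatives are bounded. Also, $|x_k-\hat x|\le\delta$ and $\|\nabla x_k-\nabla\hat x\|=\kappa/\sqrt{1+\kappa^2}$. Hence this part has Hessian norm at most $C(\delta+\kappa)$.

For the second part, the query is not informative, so (5) gives $\nabla^2E_{Z_{k,\nu}}(x_k,0)=0$. The third derivatives of $E_{Z_{k,\nu}}$ are at most $C/h$ for $|y|\le1$. Its Hessian at $(x_k,y_k)$ therefore has norm at most $C\delta/h\le C\kappa$.

Thus $|\Xi|\le C$, $\|\nabla\Xi\|\le C$ and $\|\nabla^2\Xi\|\le C\kappa$. The first two derivatives of $\chi$ are at most $C/R\le C\kappa$, and (14) follows by the product rule.

Since $\mathbb E(n\xi_t-1)^2\le n$, the response (12) has gradient variance at most $Cn$ and Hessian variance at most $C\kappa^2n$.

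### C.5 Counting stages

Suppose that a stage with label $\nu$ ends with an informative query. Every seed consistent with the new history lies in $S_\nu$ and planned this query. The query's cell is not heavy, so fewer than $|S_\nu|/Q$ seeds remain consistent.

The set of consistent seeds starts with $2^r$ elements, never grows, and always contains the true seed. Hence at most $r/\log_2Q\le K/2$ stages end with an informative query.

Within the first $N$ queries, at most $N/n$ stages end by reaching length $n$. With probability at least $3/4$, at most $4N/n$ of the first $N$ coins equal $1$. On this event, (8) bounds the number of completed stages by
$$K/2+5N/n<K.$$
So all $N$ queries belong to stages $1,\dots,K$. By (13) and (11), each of them has $\|\nabla F\|\ge1/5$.

### C.6 Scaling

Let $J(\theta)=10\epsilon\ell F(\theta/\ell)$, and rescale queries and responses accordingly. Then $\|\nabla F\|\ge1/5$ becomes $\|\nabla J\|\ge2\epsilon$. By (10) and Appendix C.4, there is an absolute constant $C_0\ge1$ such that Assumptions 1 and 2 hold whenever
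$$C_0\epsilon\ell K\le\Delta,\qquad C_0\epsilon\sqrt n\le\sigma_g,\qquad \frac{C_0\epsilon\kappa\sqrt n}{\ell}\le\sigma_B,$$
$$\frac{C_0\epsilon}{\ell}\Big(1+\frac\mu\kappa\Big)\le L_1,\qquad\frac{C_0\epsilon}{\ell^2}\Big(\frac{nQ}\mu+\frac1{\kappa^2}\Big)\le L_2.$$

Take $\ell=C_2\ell_Q$ for a large absolute constant $C_2$, and
$$K=\Big\lfloor\frac{\Delta}{C_0\epsilon\ell}\Big\rfloor,\quad n=\Big\lfloor\frac{\sigma_g^2}{C_0^2\epsilon^2}\Big\rfloor,\quad\kappa=\min\Big\{1,\frac{\sigma_B\ell_Q}{\sigma_g}\Big\},\quad\mu=\mu_0\min\Big\{1,\frac{\kappa L_1\ell_Q}{\epsilon}\Big\}.$$
The first three conditions are immediate. Since $\ell_Q\ge\epsilon/L_1$, the left side of the fourth is at most $2C_0L_1/C_2$. Since $\ell_Q\ge\epsilon/\sigma_B$, we have $\kappa\ge\epsilon/\sigma_g$, and the left side of the fifth is at most
$$\frac{2C_0}{\mu_0C_2^2}\max\Big\{\frac{Q\sigma_g^2}{\epsilon\ell_Q^2},\ \frac{Q\sigma_g^3}{L_1\sigma_B\ell_Q^4}\Big\}\le\frac{2C_0}{\mu_0C_2^2}L_2.$$
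All five conditions therefore hold for large $C_2$.

For sufficiently small $c$, the hypotheses of the theorem give $n,K\ge1$ and (8). Finally, $\kappa\ge\epsilon/\sigma_g$ and $\mu\ge\mu_0\kappa$, so $d$ is polynomial in the stated quantities. ∎

To verify the last sentence of Remark 2, let $r=0$. Every planned cell is then heavy, so no informative query occurs, and the stages and labels are functions of the coins alone. Define them in that way. Let the oracle use (12) wherever (14) holds and answer exactly elsewhere. This oracle satisfies Assumption 2, ignores past queries, and produces the same runs.

## D Proof of Proposition 1

Let $x_0=0$ and $x_{t+1}=x_t+\eta_t$. The points $x_{t-1}+b_t\eta_{t-1}$ tend to infinity, so they form a set $\mathcal E$ with no accumulation point. Put $\omega=1/(1+\eta_0)$ and $a=\min\{1,\eta_0\}/100$, and define
$$p(\theta)=\tfrac12+a\sin\omega\theta+q(\theta),\qquad q(\theta)=\sum_{e\in\mathcal E}\frac{1+a\omega^2\sin\omega e}{2}\,(\theta-e)^2\,\zeta\Big(\frac{\theta-e}{\rho_e}\Big).$$
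Choose the radii $\rho_e\le1$ so small that the supports are disjoint and $|q|,|q'|\le a\omega/4$. Then
$$p\in[\tfrac14,\tfrac34],\qquad|p'|\le2a,\qquad|p''|\le C,\qquad p''=1\text{ on }\mathcal E.$$

The policy takes the action with reward $1$ with probability $p(\theta)$, and the action with reward $-1$ otherwise. The bounds on the derivatives of $\log\pi_\theta$ follow, and $J=2p-1$. If $\pi$ is the probability of the action taken, (1) gives $g=p'/\pi$ and $B=p''/\pi$ for either action. Thus $|g|\le8a$ everywhere, and $B\ge1$ on $\mathcal E$.

We show by induction that $\theta_t=x_t$ and $v_t>0$. Since $\omega x_1<1$, both $p'(x_0)$ and $p'(x_1)$ are at least $a\omega(\cos1-1/4)>0$. This settles $t=0,1$. For $t\ge2$, the Hessian is evaluated in $\mathcal E$ and $1-\alpha_t\ge1/3$, so
$$v_t\ge\eta_{t-1}/3-8a\alpha_t\ge t^{-2/3}(\eta_0/3-8a)>0.$$

Therefore $\theta_t=3\eta_0t^{1/3}+\text{const}+o(1)$ on every sample path. By Fejér's theorem, $\gamma t^{1/3}$ is equidistributed modulo $1$ for every $\gamma\ne0$. So the average of $|\cos\omega\theta_t|$ tends to $2/\pi$, where $\pi$ now denotes the circle constant. Since $|J'(\theta)|\ge2a\omega(|\cos\omega\theta|-1/4)$, the limit inferior is at least $2a\omega(2/\pi-1/4)>0$. ∎

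## E Supplemental Lemmas

**Proof of Lemma 1.** Convolve the indicator of the $h$-neighborhood of $Z$ with a standard mollifier supported in $[-h,h]$, and let $\gamma$ be one minus the result. Then $0\le\gamma\le1$, $\gamma=0$ on $Z$, and $|\gamma'|\le C/h$. Also, $\gamma=1$ outside a set of measure at most $5\mu$.

Hence $I=\int\psi'\gamma$ lies in $[1-C\mu,1]$, and $I\ge1/2$ for small $\mu_0$. The function
$$\psi_Z(x)=\frac1I\int_{-\infty}^x\psi'(s)\gamma(s)\,ds$$
has all the stated properties. ∎

**Proof of Lemma 2.** (a) On $|y|\le2\kappa$, Lemma 1 gives
$$|\Gamma_Z|\le C\mu\kappa,\qquad\|\nabla\Gamma_Z\|\le C\mu,\qquad\|\nabla^2\Gamma_Z\|\le C,\qquad\|\nabla^3\Gamma_Z\|\le C/h.$$
On $\|u\|\ge1/4$, the first three derivatives of $\|u\|$ and of $u/\|u\|$ are bounded independently of $D$. So the $j$th derivative of $\zeta(y/\kappa)\lambda_\nu(u/\kappa)$ has norm at most $C\kappa^{-j}$ for $j\le3$. The supports of the $\lambda_\nu$ are disjoint, and the product rule gives
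$$|G_k|\le C,\qquad\|\nabla G_k\|\le C\mu,\qquad\|\nabla^2G_k\|\le C(1+\mu/\kappa),\qquad\|\nabla^3G_k\|\le C(h^{-1}+\kappa^{-2}).$$
The same bounds hold for plain gates.

Split the summands of $f$ into three groups: the odd chain terms, the even chain terms and the gates. Within a group, the summands use disjoint variables. The norm of a group's second or third derivative is therefore at most the largest such norm among its summands. This proves the bounds on $\nabla^2f$ and $\nabla^3f$. The bounds on $|f|$, $\|\nabla f\|$ and $|\partial f/\partial z_i|$ follow by counting terms.

For the radial bound, $\partial f/\partial z_i$ is bounded and vanishes for $|z_i|>4$. Also, $|\langle u,\nabla\lambda_\nu(u)\rangle|\le C$, because $\lambda_\nu$ is homogeneous of degree zero for $\|u\|\ge1/2$. Each block thus contributes at most $C$ to $|\langle\nabla f,\omega\rangle|$.

(b) Let $i\ge1$ be the first index with $|z_i|<2$. Then $|z_{i-1}|\ge2$, so the derivative of chain term $i$ with respect to $z_i$ equals $1$. The derivative of term $i+1$, if that term exists, is
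$$\psi'(z_i)\varphi(z_{i+1})+\psi'(-z_i)\varphi(-z_{i+1})\ge0.$$
Only one gate involves $z_i$, and it contributes at most $C\mu_0\le1/2$ in absolute value.

(c) The chain terms with $i>2k$ and the gates $G_j$ with $j>k$ vanish near $\omega$. Since $\varphi(y)=3+y$ on $[-2,2]$, chain term $2k$ equals $3\psi(x_k)-3\psi(-x_k)+y_k\psi(|x_k|)$ there. The claim follows from the definition of $f_k$. ∎
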